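\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Nt}{N_{\rm tot}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sharp Scaling Laws for Multi-Input Neural Operators\\ on Semilinear Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard multi-input neural operators process each input in its own branch and multiply the results. We determine how fast such separable models can approximate the solution operator $(a,f)\mapsto u$ of $-\Delta u+au+\phi(u)=f$ in dimension $d$, when $a$ and $f$ range over Sobolev balls of orders $n_1$ and $n_2$. For every nondecreasing $\phi$ with locally Lipschitz derivative, the error decays like a power of the number of parameters if and only if $\phi$ belongs to the Gevrey class of order $\gamma_*=1+(n_1+n_2+2)/d$. We also characterize the slower rates. In particular, for $\nu>\max\{3,d\}$, the error of $R$ separated terms in the graph norm of the Laplacian is $O((\log R)^{-\nu\gamma_*})$ if and only if $\phi$ has H\"older--Zygmund smoothness $\nu$. For equations such as $-\Delta u+au+|u|^3u=f$ in three dimensions, every separable model therefore needs exponentially many parameters, while a network with one joint branch needs polynomially many. The exponential lower bound also holds for the mean-square generalization error under a fixed input distribution, whatever the amount of training data.
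\end{abstract}

\section{Introduction}

Operator learning replaces the repeated solution of a partial differential equation (PDE) by the evaluation of one trained model \cite{lu,klm}. Most equations have more than one input. A basic example is
\begin{equation}\label{eq:pde}
-\Delta u+a(x)u+\phi(u)=f\quad\text{in }\Omega=(-1,1)^d,\qquad u|_{\partial\Omega}=0,
\end{equation}
where the reaction law $\phi$ is fixed and the target is $\G(a,f)=u$. MIONet \cite{mionet}, multiple neural operators \cite{mno}, and the shared branch--trunk networks of \cite{source} give each input its own branch. They all produce \emph{separable} approximations
\begin{equation}\label{eq:sep}
\G(a,f)(x)\approx\sum_{j=1}^R\mathcal B_j(a)\,\mathcal B_j'(f)\,\mathcal T_j(x),
\end{equation}
in which $R$ is at most the number $\Nt$ of parameters.

Yang, Zhang, Zhu, Liao and Liu \cite{source}, motivated by the linear case of \eqref{eq:pde}, proved that such models approximate Lipschitz operators on balls of $W^{n_1,\infty}\times W^{n_2,\infty}$ at the rate $(\log\Nt)^{-\min\{n_1,n_2\}/d}$, up to powers of $\log\log\Nt$. A bound of this kind has to cover the worst member of a very large class. It does not say what the scaling law is for an actual equation. Nor does it say whether separate branches have a cost: Weihs and Schaeffer \cite{ws} found that the worst-case theory does not distinguish them from a DeepONet with concatenated inputs. We answer both questions for \eqref{eq:pde}. Put
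\begin{equation}\label{eq:gamma}
\kappa=\frac{n_1+n_2+2}{d},\qquad \gamma_*=1+\kappa .
\end{equation}
The following statement summarizes Theorems~\ref{thm:gevrey} and~\ref{thm:holder}.

\begin{theorem}[Informal characterization of the scaling law]
Let $\phi$ be nondecreasing with locally Lipschitz derivative. The best uniform error of \eqref{eq:sep} on bounded input sets is
\[
\begin{array}{lll}
O(R^{-c})\text{ for some }c>0&\iff&\phi\text{ is Gevrey of order }\gamma_*,\\[2pt]
O(e^{-c(\log R)^\beta})\text{ for some }c>0&\iff&\phi\text{ is Gevrey of order }\gamma_*/\beta\quad(0<\beta<1),\\[2pt]
O((\log R)^{-\nu\gamma_*})&\iff&\phi\text{ has smoothness }\nu\quad(\nu>\max\{3,d\}).
\end{array}
\]
All three lines hold for the error norm $\|\Delta\cdot\|_{L^\infty}$, and the first two also hold for $L^\infty$ and $W^{1,\infty}$. ReLU networks attain these rates in $W^{1,\infty}$ with $\Nt$ in place of $R$.
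\end{theorem}

These are statements about each individual equation. They show that analyticity is not necessary for a power law and that infinite differentiability is not sufficient. They also show that the regularities of the two inputs add, whereas the worst-case bound sees only the rougher input. The next statement summarizes Theorems~\ref{thm:power} and~\ref{thm:gen}.

\begin{theorem}[Informal exponential separation]
Let $\phi(u)=|u|^{p-1}u$, where $p>\max\{3,d\}$ is not an odd integer. To reach accuracy $\eps$, a separable model needs at least $\exp(c\eps^{-c})$ parameters, even in mean square for a fixed input distribution. A ReLU DeepONet with one joint branch needs only $O(\eps^{-4d-4})$.
\end{theorem}

The exponent $\gamma_*$ arises as follows. Perturb $a$ and $f$ by $N\asymp h^{-d}$ bumps of width $h$, with signs $y_i$ and $y_i'$. Through the term $au$, the solution changes by an amount comparable to $N^{-\gamma_*}\sum_iy_iy_i'$. A Fourier mode of $\phi$ with frequency $N^{\gamma_*}$ turns this inner product into a matrix that is far from all matrices of rank $e^{cN}$. Thus $R$ terms can resolve $\phi$ only up to frequency $(\log R)^{\gamma_*}$. The work lies in controlling the feedback of $\phi$ on $u$, and in showing that all lower frequencies can be resolved.

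\subsection*{Related Work}

Logarithmic lower bounds are known for the full classes of Lipschitz or finitely differentiable operators, in terms of parameters \cite{ls,ws} and of samples \cite{amp,liu}. The hard operators there are constructed for the purpose. For specific transport equations, \cite{lmhm} separates architectures by a different mechanism, the slow algebraic convergence of linear trunk spaces. We are not aware of an earlier superpolynomial lower bound for \eqref{eq:sep} on an elliptic equation.

Holomorphy is the classical sufficient condition for power laws \cite{cd,hsz}; see \cite{lz,hwz} for recent sharp results. Theorem~\ref{thm:gevrey} replaces it, for separable approximation of \eqref{eq:pde}, by a condition that is also necessary. Networks that mix their inputs can emulate numerical solvers at polynomial cost \cite{klm,schaeffer,zhang}. Proposition~\ref{prop:joint} is a routine instance of that method.

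Several ideas in our proofs come from elsewhere. Bounding approximate rank through a test matrix of small operator norm is standard in communication complexity, where functions of inner products were treated by Razborov \cite{razborov} and Sherstov \cite{sherstov}. Daniely \cite{daniely} used such functions for depth separation. We pass from a factorization norm to a rank by sampling, as in \cite{barron,leeshraibman}. The role of $\|e^{i\xi F}\|$ in a Banach algebra goes back to the symbolic calculus of Fourier and tensor algebras \cite{hkkr,varopoulos}, and our norm $\|\cdot\|_\tau$ is a real interpolation norm \cite{bl}.

We add two ingredients. For the upper bound we solve the PDE inside an interpolation algebra, which raises the resolved frequency from $(\log R)^{\kappa}$ to $(\log R)^{1+\kappa}$. For the lower bound we build the test matrix from the solution itself and sweep the source through a one-parameter family. This recovers the frequency content of $\phi$ despite the nonlinear feedback.

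\section{Preliminaries}

\subsection{Notations}

\textbf{1.} Positive constants $c,C$ may depend on $d,n_1,n_2,M,\phi$ and on fixed smoothness parameters. We write $\|\cdot\|_\infty$ for the supremum norm. The $W^{n,\infty}$ norm is the largest supremum norm of a derivative of order at most $n$.

\textbf{2.} Let $E=\{v\in H^1_0(\Omega):\Delta v\in C(\overline\Omega)\}$, with $\|v\|_E=\|\Delta v\|_\infty$. By odd reflection and the Calder\'on--Zygmund estimate \cite{gt}, $E$ embeds in every $W^{2,r}(\Omega)$ with $r<\infty$, and hence in $C^{1,1/2}(\overline\Omega)$.

\textbf{3.} A function on $\R$ belongs to the Gevrey class $G^\gamma$ if on every compact interval $|F^{(j)}|\le C^{j+1}(j!)^\gamma$ for all $j$. We write $\mathcal C^\nu$ for the local H\"older--Zygmund class $B^\nu_{\infty,\infty,\rm loc}(\R)$. For noninteger $\nu$ this is the usual local H\"older class.

\textbf{4.} We write $F(t)=\int\widehat F(\xi)e^{i\xi t}d\xi$. Fix $1<\gamma_0<\gamma_*$. All cutoff functions on $\R$ are taken in $G^{\gamma_0}$. Let $0\le\vartheta\le1$ be an even cutoff, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Define $F_\omega$ by $\widehat{F_\omega}=\vartheta(\cdot/\omega)\widehat F$. Then
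\begin{equation}\label{eq:LP}
F_{2\omega}-F_\omega=\omega\Theta(\omega\,\cdot)*F,\qquad |\Theta(t)|+|\Theta'(t)|\le Ce^{-c|t|^{1/\gamma_0}},
\end{equation}
where $\Theta$ is real and has spectrum in $\{\frac12\le|\xi|\le2\}$. For compactly supported $F$ we use the standard estimates \cite{rodino,triebel}
\begin{equation}\label{eq:jackson}
|\widehat F(\pm\omega)|+\|F-F_\omega\|_\infty\le
\begin{cases}Ce^{-c\omega^{1/\gamma}},&F\in G^\gamma,\ \gamma>1,\\ C\omega^{-\nu},&F\in\mathcal C^\nu.\end{cases}
\end{equation}

\subsection{Problem Setting and Assumptions}

Fix integers $d,n_1,n_2\ge1$. For $M\ge3$ let
\[
\X_1=\{a:a\ge0,\ \|a\|_{W^{n_1,\infty}(\Omega)}\le M\},\qquad
\X_2=\{f:\|f\|_{W^{n_2,\infty}(\Omega)}\le M\}.
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The function $\phi:\R\to\R$ is nondecreasing and has a locally Lipschitz derivative.
\end{assumption}

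We recall some consequences of the maximum principle. For continuous $q$ with $0\le q\le Q$, let $K_q=(-\Delta+q)^{-1}$ with zero boundary values. Its kernel satisfies $0<G_Q\le G_q\le G_0$ and $\int G_q(x,y)\,dy\le\frac12$. By interior estimates, $G_q(0,\cdot)$ is Lipschitz on $[\frac14,\frac34]^d$, with a constant depending only on $Q$ and $d$.

For $(a,f)\in\X_1\times\X_2$, problem \eqref{eq:pde} has a unique solution $u=\G(a,f)\in E$, and $\|u\|_\infty\le L:=(M+|\phi(0)|)/2$. For every $v\in E$,
\begin{equation}\label{eq:stab}
v-u=K_q\big(-\Delta v+av+\phi(v)-f\big),\qquad q=a+\int_0^1\phi'(u+t(v-u))\,dt\ge0 .
\end{equation}
Hence $\G$ is bounded and Lipschitz from $(\X_1\times\X_2,\|\cdot\|_\infty)$ to $E$. The functions $-\Delta u=f-au-\phi(u)$ are uniformly Lipschitz on $\overline\Omega$.

\subsection{Neural network architecture}

Let $\mathcal D$ denote sampling on a finite grid. A \emph{separable ReLU operator} has the form used in \cite{source},
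\[
\sum_{i,j,l}e_{ijl}\,\mathcal B_i(\mathcal Da)\,\mathcal B'_j(\mathcal Df)\,\mathcal T_l(x),
\]
with real coefficients $e_{ijl}$ and feedforward ReLU networks $\mathcal B_i,\mathcal B_j',\mathcal T_l$. A \emph{joint ReLU operator} has the form $\sum_l\mathcal B(\mathcal Da,\mathcal Df)_l\,\mathcal T_l(x)$, with one vector-valued branch network. Fix $\ell\in\{0,1\}$. We denote by $e^{\rm sep}(\Nt)$ and $e^{\rm joint}(\Nt)$ the best errors in $W^{\ell,\infty}(\Omega)$, uniformly over $\X_1\times\X_2$, of these two kinds of operators with at most $\Nt$ nonzero parameters.

Our lower bounds allow arbitrary branches and trunks. Define
\[
\sigma_R=\inf\ \sup_{(a,f)\in\X_1\times\X_2}\Big\|\G(a,f)-\sum_{j=1}^R\mathcal B_j(a)\mathcal B_j'(f)\mathcal T_j\Big\|_E,
\]
where the infimum is over all real functions $\mathcal B_j,\mathcal B_j'$ and all $\mathcal T_j\in E$. The next lemma, proved in Appendix~\ref{app}, transfers lower bounds to weaker norms.

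\begin{lemma}\label{lem:norm}
If some $R$-term sum \eqref{eq:sep} with $\mathcal T_j\in L^1(\Omega)$ has uniform $L^1$ error at most $\eps$, then $\sigma_R\le C\eps^{1/(d+3)}$. In particular, $e^{\rm sep}(R)\ge c\,\sigma_R^{d+3}$.
\end{lemma}

\section{Approximation Error}

\subsection{Characterization of the rates}

Below, $R,\Nt\ge2$ and $\gamma_*$ is given by \eqref{eq:gamma}.

\begin{theorem}[Power laws and the Gevrey scale]\label{thm:gevrey}
Let $0<\beta\le1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\phi\in G^{\gamma_*/\beta}$.
\item[(b)] For every $M$ there are $c,C$ such that $\sigma_R\le C\exp(-c(\log R)^\beta)$.
\item[(c)] For every $M$ there are $c,C$ such that $e^{\rm sep}(\Nt)\le C\exp(-c(\log\Nt)^\beta)$.
\end{enumerate}
In particular, separable ReLU operators converge at an algebraic rate for every $M$ if and only if $\phi\in G^{\gamma_*}$.
\end{theorem}

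For example, let $\phi(t)=\exp(-t^{-r})$ for $t>0$ and $\phi(t)=0$ otherwise. This $C^\infty$ function has Gevrey order exactly $1+1/r$. A power law therefore holds if and only if $r(n_1+n_2+2)\ge d$.

\begin{theorem}[Logarithmic rates]\label{thm:holder}
Let $\nu>\max\{3,d\}$. Then $\phi\in\mathcal C^\nu$ if and only if $\sigma_R=O((\log R)^{-\nu\gamma_*})$ for every $M$. In that case also $e^{\rm sep}(\Nt)=O((\log\Nt)^{-\nu\gamma_*})$.
\end{theorem}

By Lemma~\ref{lem:norm}, it follows that $e^{\rm sep}$ decays faster than every power of $1/\log\Nt$, for every $M$, if and only if $\phi\in C^\infty$.

\subsection{Separate branches versus a joint branch}

\begin{proposition}\label{prop:joint}
For every $\phi$ satisfying Assumption~\ref{ass}, $e^{\rm joint}(\Nt)\le C\Nt^{-1/(4d+4)}$.
\end{proposition}

The proof is in Appendix~\ref{app}. The next theorem shows that separate branches can be exponentially worse.

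\begin{theorem}[Exact rate for power nonlinearities]\label{thm:power}
Let $\phi(t)=|t|^{p-1}t$, where $p>\max\{3,d\}$ is not an odd integer. For every $M\ge3$,
\[
c(\log R)^{-p\gamma_*}\le\sigma_R\le C(\log R)^{-p\gamma_*},\qquad
e^{\rm sep}(\Nt)\ge c(\log\Nt)^{-(d+3)p\gamma_*}.
\]
\end{theorem}

For instance, take $d=3$ and Lipschitz inputs. The laws $u^3$ and $u^5$ give algebraic rates, while the Stefan--Boltzmann law $|u|^3u$ gives $\sigma_R\asymp(\log R)^{-28/3}$.

\begin{remark}
The lower bounds do not depend on the depth, activation, encoder or weight size of the branches. They persist when further inputs, such as boundary data, are added and can be frozen to recover \eqref{eq:pde}. They also apply to best $R$-term tensor polynomial expansions and to $R$-term expansions in product kernels, since both have the form \eqref{eq:sep}.
\end{remark}

\section{Generalization Error}

Generalization is measured in \cite{source} by a mean square over independent random inputs. The obstruction remains in this weaker sense.

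\begin{theorem}\label{thm:gen}
Let $M\ge3$. There are probability measures $\mu_1$ on $\X_1$ and $\mu_2$ on $\X_2$ with the following property. For $\phi$ as in Theorem~\ref{thm:power}, every $R\ge2$, and every $R$-term sum $\widetilde\G$ of the form \eqref{eq:sep} with measurable branches and trunks in $L^2(\Omega)$,
\[
\E_{a\sim\mu_1}\E_{f\sim\mu_2}\|\G(a,f)-\widetilde\G(a,f)\|_{L^2(\Omega)}^2\ge c(\log R)^{-2(d+3)(p+1)\gamma_*}.
\]
\end{theorem}

The bound holds for every choice of parameters. It therefore applies to any trained separable model, for any sample size, with or without derivative data.

\section{Proof of Main Results}

\subsection{Two tools}

The first tool isolates the interaction between the inputs. Given $(a_0,f_0)$ and $(a,f)$, put
\begin{equation}\label{eq:AB}
u_0=\G(a_0,f_0),\quad\tilde a=a-a_0,\quad A=\G(a,f_0)-u_0,\quad B=\G(a_0,f)-u_0,\quad H=u_0+A+B.
\end{equation}
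For a function $g$ write $\square g=g(H)-g(u_0+A)-g(u_0+B)+g(u_0)$. Combining the three equations solved by $u_0$, $u_0+A$ and $u_0+B$ gives
\begin{equation}\label{eq:res}
-\Delta H+aH+\phi(H)-f=\tilde aB+\square\phi,\qquad|\square\phi|\le C|A||B|.
\end{equation}

The second tool is a norm. Let $S$ be a finite set. Let $\|\cdot\|\ge\|\cdot\|_\infty$ be a norm on $\mathbb C^S$ that is submultiplicative for the pointwise product and satisfies $\|1\|=1$. For $0<\tau\le1$ define
\[
\|F\|_\tau=\inf\Big\{\sum_j\|F_j\|_\infty^{1-\tau}\|F_j\|^\tau:\ F=\sum_jF_j\text{, a finite sum}\Big\}.
\]

\begin{lemma}\label{lem:tau}
The norm $\|\cdot\|_\tau$ is submultiplicative, and $\|F\|_\infty\le\|F\|_\tau\le\|F\|_\infty^{1-\tau}\|F\|^\tau\le\|F\|$. Moreover:
\begin{enumerate}
\item[(i)] If $F$ is real, then $\|e^{iF}\|_\tau\le e^{\tau\|F\|}$.
\item[(ii)] If $F$ is real and $\Gamma\ge\max\{1,\|F\|\}$, then $\|e^{iF}\|_\tau\le4\,\Gamma^{\tau(6\|F\|_\tau+1)}$.
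\item[(iii)] For $N>0$, we can write $F=F'+F''$ with $\|F'\|\le2e^N\|F\|_\tau$ and $\|F''\|_\infty\le2e^{-\tau N}\|F\|_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertions follow from the definition. They imply (i), since $|e^{iF}|=1$.

For (ii), cut the exponential series after degree $j=\lceil6\|F\|_\tau\rceil$. The remainder has $\tau$-norm at most $\sum_{l>j}(e\|F\|_\tau/l)^l\le1$. The Taylor polynomial thus has supremum norm at most $2$, and its $\|\cdot\|$-norm is at most $e\Gamma^j$. Its $\tau$-norm is therefore at most $e\Gamma^{\tau j}$.

For (iii), take a nearly optimal decomposition and let $F'$ collect the terms with $\|F_j\|\le e^N\|F_j\|_\infty$.
\end{proof}

\subsection{The upper bounds}

\begin{proposition}\label{prop:upper}
For large $N$, both $\sigma_R$ and $e^{\rm sep}(R)$ at some $R\le e^{CN}$ are bounded by $Ce^{-cN^\beta}$ if $\phi\in G^{\gamma_*/\beta}$ with $0<\beta\le1$. They are bounded by $CN^{-\nu\gamma_*}$ if $\phi\in\mathcal C^\nu$ with $\nu>\max\{3,d\}$.
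\end{proposition}

\begin{proof}
Let $\Phi$ be the product of $\phi$ with a cutoff equal to $1$ on $[-L-1,L+1]$. Put $\eps=e^{-N^\beta}$ in the first case and $\eps=N^{-\nu\gamma_*}$ in the second. Set
\[
\delta=N^{-\kappa},\qquad\Lambda=N^{\gamma_*},\qquad\omega=\eta\Lambda,\qquad\tau=N^{-1}\log(1/\eps)\le1,
\]
where $\eta\in(0,1)$ is a small constant. Fix $m>\max\{2,\gamma_*/\kappa\}$, with $m<\nu-1$ in the second case. This is possible because $\gamma_*/\kappa\le1+d/4\le\max\{2,d-1\}$.

For any fixed $C_1$, a sufficiently small $\eta$ gives
\begin{equation}\label{eq:spec}
\int_{|\xi|\le\omega}(1+|\xi|)^m|\widehat\Phi(\xi)|\,e^{C_1\tau\delta|\xi|}\,d\xi\le C .
\end{equation}
Indeed, let $|\xi|\le\omega$. In the first case $\tau\delta|\xi|\le\eta^{1-\beta/\gamma_*}|\xi|^{\beta/\gamma_*}$. In the second, concavity of the logarithm gives $\tau\delta|\xi|=\nu\gamma_*\eta(|\xi|/\omega)\log N\le\nu\gamma_*\eta\log(1+|\xi|)$ for large $N$. Now \eqref{eq:spec} follows from \eqref{eq:jackson}.

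\medskip\noindent\textbf{Step 1: Localization.}
The entropy numbers of $W^{n,\infty}\hookrightarrow C$ are $O(N^{-n/d})$, and those of $W^{2,r}\hookrightarrow C$, $r>d$, are $O(N^{-2/d})$ \cite{bs}. Entropy numbers are submultiplicative under composition. Hence $\X_1$ is covered by $e^N$ balls of radius $r_1=CN^{-n_1/d}$ in the norm $\|a\|_\infty$, and $\X_2$ by $e^N$ balls of radius $r_2=CN^{-(n_2+2)/d}$ in the norm $\|K_0f\|_\infty$. We take the centers in $\X_1$ and $\X_2$.

Fix a pair of centers $(a_0,f_0)$. Its \emph{cell} is the set of inputs within distances $2r_1$ and $2r_2$ of them. Use the notation \eqref{eq:AB}. By \eqref{eq:stab} and $K_q=K_0-K_qqK_0$, on the cell
\[
\|\tilde a\|_\infty+\|A\|_\infty\le Cr_1,\qquad\|B\|_\infty\le Cr_2,\qquad r_1r_2\le C\delta .
\]

Let $S$ be an $e^{-5N}$-net of the cell in the supremum norm, with $\log|S|\le Ce^{5dN}$. For a triple $\mu=(\mu^1,\mu^2,\mu^3)$ of finitely supported real measures on $\overline\Omega$, with total variation $|\mu|$, define
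\[
\mathsf e_\mu(a,f)=\exp\big(i\mu^1(\tilde a)+i\mu^2(A)\big)\exp\big(i\mu^3(B)\big).
\]
This is a function of $a$ times a function of $f$. These functions are closed under products and separate the points of $S$, so they span $\mathbb C^S$. We apply Lemma~\ref{lem:tau} to
\[
\|F\|=\inf\Big\{\sum_j|c_j|(1+|\mu_j|/\Lambda):\ F=\sum_jc_j\mathsf e_{\mu_j}\text{ on }S\Big\}.
\]
For $x\in\overline\Omega$, $|\xi|\le\Lambda$ and $s,t\in[0,1]$,
\begin{equation}\label{eq:atoms}
\|e^{i\xi(sA(x)+tB(x))}\|\le3,\qquad\|\tilde a(x)\|+\|A(x)\|\le Cr_1,\qquad\|B(x)\|\le Cr_2 .
\end{equation}
The first bound is immediate. For the others, write $t=r\theta(t/r)$ on $[-r,r]$, with a fixed smooth periodic $\theta$, and expand $\theta$ in its Fourier series. Here $r=Cr_i\ge1/\Lambda$.

\medskip\noindent\textbf{Step 2: Frequencies up to $1/\delta$.}
We work with continuous fields $w:\overline\Omega\to\R^S$, and take the supremum over $x$ in all norms. By Minkowski's inequality, $K=K_{a_0+\phi'(u_0)}$ has norm at most $\frac12$ on such fields, for any norm on $\R^S$. For a real smooth $g$, define
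\[
\mathcal N_gw=-K\big[\tilde aB+\square g+\tilde aw+g(H+w)-g(H)-\phi'(u_0)w\big].
\]
On a convex set of fields, the Lipschitz constant of $\mathcal N_g$ is at most $\|\tilde a\|+\sup_w\|g'(H+w)-\phi'(u_0)\|$. The same holds for $\|\cdot\|_\tau$. We estimate it through
\begin{equation}\label{eq:gprime}
g'(H+w)-g'(u_0)=-(A+B+w)\int_0^1\!\!\int\xi^2\widehat g(\xi)\,e^{i\xi u_0}e^{i\xi s(A+B)}e^{i\xi sw}\,d\xi\,ds .
\end{equation}

Take $g_0=\Phi_{1/\delta}$. Since $\square g_0=AB\int_0^1\int_0^1g_0''(u_0+sA+tB)\,ds\,dt$ and $\int\xi^2|\widehat\Phi|<\infty$, the bounds \eqref{eq:atoms} give $\|\mathcal N_{g_0}0\|\le C_1\delta/2$, with $C_1$ independent of $\eta$. On the ball $\|w\|\le C_1\delta$ we have $\|e^{i\xi sw}\|\le e^{C_1}$ for $|\xi|\le1/\delta$. Also $\|g_0'-\Phi'\|_\infty\to0$. By \eqref{eq:gprime}, the Lipschitz constant on this ball tends to zero as $N\to\infty$. So $\mathcal N_{g_0}$ has a real fixed point $w_0$ with $\|w_0\|\le C_1\delta$.

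\medskip\noindent\textbf{Step 3: Frequencies up to $\omega$.}
Choose $\eta$ so that \eqref{eq:spec} holds for this $C_1$, and take $g=\Phi_\omega$. On the ball $\|w-w_0\|_\tau\le1/\omega$, Lemma~\ref{lem:tau}(i) gives
\[
\|e^{i\xi sw}\|_\tau\le e^{1+C_1\tau\delta|\xi|},\qquad|\xi|\le\omega,\quad0\le s\le1 .
\]
By \eqref{eq:spec}--\eqref{eq:gprime}, the Lipschitz constant of $\mathcal N_g$ on this ball, for $\|\cdot\|_\tau$, tends to zero. Moreover,
\[
\|\mathcal N_gw_0-w_0\|_\tau=\|\mathcal N_gw_0-\mathcal N_{g_0}w_0\|_\tau
\le C\int_{1/(2\delta)\le|\xi|\le\omega}|\widehat\Phi|\,e^{C_1\tau\delta|\xi|}\,d\xi\le C\delta^m=o(1/\omega).
\]
Hence $\mathcal N_g$ has a fixed point $w$ in the ball.

Put $v=H+w$. By \eqref{eq:res}, its residual in \eqref{eq:pde} is $\square(\phi-g)+(\phi-g)(v)-(\phi-g)(H)$. All the arguments lie in $[-L-1,L+1]$, so \eqref{eq:stab} gives $\|u-v\|_\infty\le3\|\Phi-\Phi_\omega\|_\infty$. The field $F=av+g(v)$ therefore satisfies
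\begin{equation}\label{eq:F}
\|F\|_\tau\le C,\qquad\|au+\phi(u)-F\|_\infty\le C\|\Phi-\Phi_\omega\|_\infty\quad\text{on }S .
\end{equation}
The first bound again follows from \eqref{eq:spec} and \eqref{eq:atoms}.

\medskip\noindent\textbf{Step 4: Sparsification and networks.}
Fix $x$. By Lemma~\ref{lem:tau}(iii), $F(x)$ is within $C\eps$ of a sum $\sum c_j\mathsf e_{\mu_j}$ with $\sum|c_j|(1+|\mu_j|/\Lambda)\le Ce^N$. Deleting the terms with $|\mu_j|>\Lambda e^{2N}$ costs $Ce^{-N}$. Sample the other terms independently, with probabilities proportional to $|c_j|$. Hoeffding's inequality and a union bound show that $Ce^{4N}\log(4|S|)=e^{O(N)}$ samples can reproduce the sum on $S$ within $e^{-N}$.

The sampled sum is $C\Lambda e^{3N}$-Lipschitz in $(a,f)$. Its real part thus approximates $(au+\phi(u))(x)$ on the whole cell, with error at most
\begin{equation}\label{eq:total}
C\big(\eps+\|\Phi-\Phi_\omega\|_\infty\big).
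\end{equation}
It is a sum of $e^{O(N)}$ real separated terms.

Normalize the functions $(2-\|a-a_0\|_\infty/r_1)_+$ to a partition of unity on $\X_1$; their sum is at least $1$. Do the same on $\X_2$ with the norm $\|K_0\cdot\|_\infty$. Use the products of these partitions to join the cells. Carry this out at the nodes of a grid of width comparable to $e^{-N}$, subtract the result from the nodal values of $f$, interpolate, and apply $K_0$. Since $-\Delta u$ is Lipschitz, we obtain $e^{O(N)}$ separated terms with $E$-error \eqref{eq:total}. By \eqref{eq:jackson}, this proves the bound on $\sigma_R$.

It remains to realize the branches and trunks. The construction in Appendix~\ref{app:joint}, with one input frozen, computes point values of $A$ and $B$ within $e^{-C'N}$ using $e^{O(N)}$ parameters, for any fixed $C'$. To the same accuracy, the distances in the partitions of unity are maxima of $e^{O(N)}$ affine functions of grid samples. The remaining operations are linear combinations, sines, cosines, products and one reciprocal. Each nonlinear one is a function of at most two variables, whose domain and Lipschitz constant have size $e^{O(N)}$. Piecewise linear interpolation realizes it with $e^{O(N)}$ parameters.

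Finally, interpolate the output on a grid of width comparable to $e^{-2N}$. This costs $Ce^{-N}$ in $W^{1,\infty}$, because $E\subset C^{1,1/2}$. The trunks are then finite element hat functions, which are ReLU networks of bounded size \cite{hlxz}. Taking $C'$ large proves the bound on $e^{\rm sep}$.
\end{proof}

\subsection{The lower bounds}

\subsubsection{Step 1: An inner product inside the equation}

For $\omega\in\{2,4,8,\dots\}$ put
\[
h=\frac1{2\lceil\omega^{1/(d\gamma_*)}\rceil},\qquad N=(2h)^{-d},\qquad\delta=h^{n_1+n_2+2}.
\]
Then $\omega\asymp N^{\gamma_*}$ and $c\le\omega\delta h^d\le1$. Divide $[\frac14,\frac34]^d$ into $N$ cubes of side $h$ with centers $x_i$. Fix a sufficiently small nonzero $\psi\in C_c^\infty((-\frac12,\frac12)^d)$, depending only on $d,n_1,n_2$. For $y,y'\in\{\pm1\}^N$ and $|s|\le M-1$, let
\[
P=h^{n_1+2}\sum_iy_i\,\psi\Big(\frac{\cdot-x_i}h\Big),\qquad
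P'=h^{n_2+2}\sum_iy_i'\,\psi\Big(\frac{\cdot-x_i}h\Big),
\]
\[
a_y=1+\Delta P\in\X_1,\qquad f_{s,y'}=s-\Delta P'\in\X_2,\qquad U_s(y,y')=\G(a_y,f_{s,y'})(0).
\]
We regard $U_s$ as a $2^N\times2^N$ matrix. From now on $\E$ averages over uniform $(y,y')$, and $\|F\|_2=(\E|F|^2)^{1/2}$.

Write $v_s=\G(1,s)$ and $I_M=(v_{2-M}(0),v_{M-2}(0))$. Comparison with multiples of a bump function shows that $v_s(0)\to\pm\infty$ as $s\to\pm\infty$. So the intervals $I_M$ exhaust $\R$.

\begin{lemma}\label{lem:gadget}
There are uniformly bounded real functions $p_s,p_s'$ and numbers $b_{s,i}\in[c,\frac14]$ such that
\[
U_s=Y_s+Z_s,\qquad Y_s=p_s(y)+p_s'(y')+\delta h^d\sum_ib_{s,i}y_iy_i',\qquad\|Z_s\|_\infty\le C\delta h .
\]
Moreover, $|U_s-v_s(0)|\le Ch$ and $c\le\partial_sU_s\le\frac12$. If $\phi\in C^{k-1,1}_{\rm loc}$, $k\ge2$, then $s\mapsto U_s(y,y')$ is uniformly bounded in $C^{k-1,1}$.
\end{lemma}

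\begin{proof}
Use \eqref{eq:AB} with $(a_0,f_0)=(1,s)$, so that $\tilde a=\Delta P$. For $v\in E$ and $0\le q\le C$,
\[
K_q(\tilde av)=-Pv+K_q(qPv-2\nabla P\cdot\nabla v-P\Delta v),
\]
and hence
\begin{equation}\label{eq:osc}
\|K_q(\tilde av)\|_\infty\le Ch^{n_1+1}\|v\|_E .
\end{equation}
By \eqref{eq:stab}, $A=-K_{q_1}(\tilde av_s)$ and $B=P'-K_{q_2}(q_2P')$, with $0\le q_1,q_2\le C$. Thus
\[
\|A\|_\infty\le Ch^{n_1+1},\qquad\|B\|_\infty+\|B-P'\|_E\le Ch^{n_2+2},\qquad\|\square\phi\|_\infty\le C\delta h .
\]

Let $u=\G(a_y,f_{s,y'})$ and $\bar q=1+\phi'(v_s)$. By \eqref{eq:stab} and \eqref{eq:res}, $u-H=-K_q(\tilde aB+\square\phi)$. Here $\|q-\bar q\|_\infty\le Ch$, since $u$ and $H$ are within $Ch$ of $v_s$. We have $\|\tilde aB\|_\infty\le C\delta$. The resolvent identity and \eqref{eq:osc} with $v=B-P'$ now give
\[
u(0)-H(0)=-\int G_{\bar q}(0,x)\,P'\Delta P\,dx+O(\delta h).
\]
Replacing $G_{\bar q}(0,x)$ by $G_{\bar q}(0,x_i)$ on each cube costs $O(\delta h)$. This proves the decomposition, with $b_{s,i}=\|\nabla\psi\|_{L^2}^2G_{\bar q}(0,x_i)$.

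Finally, $\partial_su=K_{a_y+\phi'(u)}1$, which gives the bounds on $\partial_sU_s$. For $2\le j\le k-1$, the derivative $\partial_s^ju$ is $K_{a_y+\phi'(u)}$ applied to a polynomial in lower derivatives and in $\phi''(u),\dots,\phi^{(j)}(u)$. So all derivatives of order at most $k-1$ are uniformly bounded and Lipschitz in $s$.
\end{proof}

We now apply Lemma~\ref{lem:tau} to the projective norm of matrices,
\[
\|F\|=\inf\Big\{\sum_j\|g_j\|_\infty\|g_j'\|_\infty:\ F(y,y')=\sum_jg_j(y)g_j'(y')\Big\}.
\]
An Auerbach basis of the column space shows that $\|F\|\le\operatorname{rank}(F)\|F\|_\infty$.

\begin{lemma}\label{lem:disc}
There is $c_0\in(0,1)$ such that, for $\omega/2\le|\xi|\le2\omega$, $0<\tau\le1$ and all matrices $F,W$,
\[
\big|\E[FWe^{i\xi Y_s}]\big|\le\big(\sqrt{\operatorname{rank}F}\;e^{-c_0N}\big)^\tau\|F\|_2\,\|W\|_\tau .
\]
\end{lemma}

\begin{proof}
View matrices as integral operators for the uniform measure. Up to unitary factors, $e^{i\xi Y_s}$ is the tensor product of the two-point kernels $e^{i\theta_iy_iy_i'}$, with $c\le|\theta_i|\le\frac12$. These have singular values $\cos\theta_i$ and $|\sin\theta_i|$. Hence $e^{i\xi Y_s}$ has operator norm at most $e^{-c_0N}$, and $We^{i\xi Y_s}$ has operator norm at most $e^{-c_0N}\|W\|$.

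The trace norm of $F$ is at most $\sqrt{\operatorname{rank}F}\,\|F\|_2$. So the expectation is bounded both by $\sqrt{\operatorname{rank}F}\,e^{-c_0N}\|F\|_2\|W\|$ and by $\|F\|_2\|W\|_\infty$. Apply the weighted geometric mean of these bounds to each term of a decomposition of $W$.
\end{proof}

\subsubsection{Step 2: Control of the nonlinear feedback}

The phase error $\xi Z_s$ may be as large as $N^{1-1/d}$, so it cannot be discarded. We control it through the approximability of $\G$ itself. In Steps 2 and 3 assume that
\begin{equation}\label{eq:hyp}
\sigma_{\lceil e^m\rceil}\le C\eps(m)\quad(m\ge3),\qquad\text{where }\eps(m)=e^{-c_1m^\beta}\text{ or }\eps(m)=m^{-\nu\gamma_*}.
\end{equation}
Here $c_1,\beta\in(0,1]$ and $\nu>\max\{3,d\}$. In both cases $m^{-1}\log(1/\eps(m))$ is nonincreasing for $m\ge3$ and is at most $1$ for large $m$.

Evaluating approximants at $x=0$ gives real matrices $U_s^m$ with
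\begin{equation}\label{eq:Um}
\|U_s-U_s^m\|_\infty\le C\eps(m),\qquad\|U_s^m\|\le Ce^m .
\end{equation}
Put $Z_s^m=U_s^m-Y_s$. Since $\|Y_s\|\le C$, these matrices approximate $Z_s$ with the same bounds. For a small constant $\alpha\in(0,\frac16)$, set
\begin{equation}\label{eq:par}
n=\frac{c_0\alpha N}8,\qquad\eps=\eps(n),\qquad\tau=\frac{\alpha\log(1/\eps)}n .
\end{equation}
For large $\omega$ we have $\tau\le\alpha$ and $e^{-n}\le\eps\le\omega^{-2}$.

\begin{lemma}\label{lem:feedback}
If $\alpha$ is small enough, then $\|e^{i\xi Z_s^n}\|_\tau\le Ce^{\tau n}$ for all large $\omega$ and all $|\xi|\le2\omega$, $|s|\le M-1$.
\end{lemma}

\begin{proof}
For $6\le m\le n$ we have $e^{\tau m}\le\eps(m)^{-\alpha}$ and $\eps(m)\ge\eps(m/2)^2$. Therefore
\[
\|Z_s^m-Z_s^{m/2}\|_\tau\le C\eps(m/2)^{1-\tau}e^{\tau m}\le C\eps(m/2)^{1-3\alpha}.
\]
Let $m_*$ be the smallest of $n,n/2,n/4,\dots$ with $\eps(m_*)^{1-3\alpha}\le1/\omega$. It tends to infinity with $\omega$. Summing over $m=2m_*,4m_*,\dots,n$ gives $\|Z_s^n-Z_s^{m_*}\|_\tau\le C/\omega$. It thus suffices to bound $\|e^{iX}\|_\tau$ for $X=\xi Z_s^{m_*}$.

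Minimality gives $\eps(m_*)\ge\omega^{-4}$, and hence $e^{\tau m_*}\le\omega^{4\alpha}$. It also gives $m_*\le C(\log N)^{1/\beta}$ in the first case of \eqref{eq:hyp}, and $m_*\le CN^{1/(\nu(1-3\alpha))}$ in the second. By Lemma~\ref{lem:gadget},
\[
\|X\|_\infty\le CN^{1-1/d},\qquad\|X\|\le\Gamma:=C\omega e^{m_*},\qquad\|X\|_\tau\le CN^{1-1/d}\omega^{5\alpha}.
\]
In the second case $1/\nu<1/d$. So in both cases a small $\alpha$ ensures $(6\|X\|_\tau+1)\log\Gamma=o(N)$. This is eventually less than $n$, and Lemma~\ref{lem:tau}(ii) concludes the proof.
\end{proof}

\subsubsection{Step 3: Recovery of the frequencies of $\phi$}

Let $\Phi$ again be the product of $\phi$ with a cutoff equal to $1$ on $[-L-1,L+1]$. For $t_0\in I_M$ put
\[
\varphi(t)=\phi(t)-\phi(t_0)-\phi'(t_0)(t-t_0).
\]
All integrals and suprema in $s$ below are over $|s|\le M-2$.

\begin{proposition}\label{prop:key}
Assume \eqref{eq:hyp} and $\phi\in C^{k-1,1}_{\rm loc}$, $k\ge2$. Let $t_0$ lie in a fixed compact subset of $I_M$, let $\omega$ be large, and let $n,\eps$ be as in \eqref{eq:par}. Let $F_s$ be matrices of rank at most $e^{2n}$. Let
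\[
D=\sup_s\|\varphi(U_s)-F_s\|_\infty\qquad\text{or}\qquad
D=\Big(\omega\int\|\varphi(U_s)-F_s\|_2^2\,ds\Big)^{1/2},
\]
with $F_s$ measurable in $s$ in the second case. Then
\begin{equation}\label{eq:key}
|(\Phi_{2\omega}-\Phi_\omega)(t_0)|\le C\big(D+\omega^{-1}\eps+\omega^{-2}\eps^{1-1/k}\big).
\end{equation}
\end{proposition}

\begin{proof}
We may assume $D\le1$. Put
\[
w(t)=\omega\Theta(\omega(t_0-t)),\qquad\varrho(t)=\omega(1+\omega|t-t_0|)^{-2}.
\]
For each $(y,y')$, the increasing function $s\mapsto U_s$ sweeps over a neighborhood of $t_0$ of fixed radius. The kernel $w$ annihilates affine functions. By \eqref{eq:LP} and $\gamma_0<\gamma_*$, its tails outside that neighborhood contribute $O(e^{-N})$. The change of variables $t=U_s$, followed by averaging, gives
\begin{equation}\label{eq:sweep}
(\Phi_{2\omega}-\Phi_\omega)(t_0)=\int\E\big[\varphi(U_s)\,w(U_s)\,\partial_sU_s\big]\,ds+O(e^{-N}).
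\end{equation}

Fix $s$. Apply to the matrices $U^n$ a $k$-point differentiation formula with step $\eps^{1/k}$, exact on polynomials of degree less than $k$. By Lemma~\ref{lem:gadget} and \eqref{eq:Um}, this produces a matrix $J$ with
\[
\|\partial_sU_s-J\|_\infty\le C\eps^{1-1/k},\qquad\|J\|_\infty\le C,\qquad\|J\|\le Ce^{2n}.
\]
In the integrand of \eqref{eq:sweep}, replace successively $\partial_sU_s$ by $J$, then $w(U_s)$ by $w(U_s^n)$, and then $\varphi(U_s)$ by $F_s$. We have $|\varphi(t)|\le C|t-t_0|^2$ on $[-L,L]$ and $\omega\eps\le1$. By \eqref{eq:LP}, the three errors are bounded entrywise by
\begin{equation}\label{eq:three}
C\omega^{-2}\eps^{1-1/k}\varrho(U_s),\qquad C\omega^{-1}\eps\,\varrho(U_s),\qquad C|\varphi(U_s)-F_s|\,\varrho(U_s).
\end{equation}

The function $w$ has spectrum in $\{\omega/2\le|\xi|\le2\omega\}$, and $\int|\widehat w|\le C\omega$. Apply Lemma~\ref{lem:disc} with $W=Je^{i\xi Z_s^n}$. By Lemma~\ref{lem:feedback}, $\|W\|_\tau\le Ce^{3\tau n}$. Using \eqref{eq:par},
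\[
\big|\E[F_s\,w(U_s^n)J]\big|\le C\omega\,e^{\tau(4n-c_0N)}\|F_s\|_2
\le C\omega\,e^{-c_0\tau N/2}\|F_s\|_2=C\omega\eps^4\|F_s\|_2 .
\]

Since $\partial_sU_s\ge c$, we have $\int\varrho(U_s)\,ds\le C$ and $\int\varrho(U_s)^2\,ds\le C\omega$. Now integrate these bounds in $s$. For the first choice of $D$, bound $|\varphi(U_s)-F_s|$ by $D$ and $\|F_s\|_2$ by $C$ before integrating. For the second, apply Cauchy--Schwarz to the last term of \eqref{eq:three} and use $\int\|F_s\|_2\,ds\le C$. As $\omega\eps^4+e^{-N}\le C\omega^{-1}\eps$, we obtain \eqref{eq:key}.
\end{proof}

The matrices $F_s$ come from the equation. At $x=0$ we have $a_y=1$ and $f_{s,y'}=s$. So $u=\G(a_y,f_{s,y'})$ satisfies
\begin{equation}\label{eq:read}
\varphi(U_s)=\Delta u(0)-(1+\phi'(t_0))\,u(0)+s-\phi(t_0)+t_0\phi'(t_0).
\end{equation}
Substituting an $R$-term approximation for $u$ gives a matrix of rank at most $R+1$. Consequently,
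\begin{equation}\label{eq:D}
\text{\eqref{eq:key} holds with }D=\sigma_R\text{ for every }R\le\lceil e^n\rceil .
\end{equation}

\subsection{Proofs of Theorems \ref{thm:gevrey} and \ref{thm:holder}}

We need a local form of Bernstein's inverse theorem, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:bern}
Let $F\in C_c(\R)$ and let $I$ be an open interval. If $\sup_I|F_{2\omega}-F_\omega|\le C\omega^{-\nu}$ for dyadic $\omega$, then $F$ is of class $\mathcal C^\nu$ on $I$. If the bound is $Ce^{-c\omega^{1/\gamma}}$ with $\gamma\ge\gamma_*$, then $F$ is of class $G^\gamma$ on $I$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gevrey}]
Proposition~\ref{prop:upper} shows that (a) implies (c). Lemma~\ref{lem:norm} shows that (c) implies (b).

Assume (b). By \eqref{eq:D} with $k=2$, on compact subsets of $I_M$,
\[
|\Phi_{2\omega}-\Phi_\omega|\le C\eps^{1/2}\le C\exp(-c\,\omega^{\beta/\gamma_*}).
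\]
By Lemma~\ref{lem:bern}, $\phi$ is of class $G^{\gamma_*/\beta}$ on $I_M$. These intervals exhaust $\R$, so (a) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
The upper bounds follow from Proposition~\ref{prop:upper}. Conversely, assume the rate for every $M$. Suppose that $\phi\in C^{k-1,1}_{\rm loc}$, which is true for $k=2$. Since $\eps\asymp\omega^{-\nu}$, \eqref{eq:D} and Lemma~\ref{lem:bern} give $\phi\in\mathcal C^{\nu'}$ on $\R$, with
\[
\nu'=\min\{\nu,\ \nu+2-\nu/k\}.
\]
If $\nu\le2k$, then $\nu'=\nu$. Otherwise $\nu'>2k$, and we repeat the argument with $2k$ in place of $k$. This stops after finitely many steps.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:power} and \ref{thm:gen}}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
We have $\phi\in\mathcal C^p$, so the upper bound and \eqref{eq:hyp} hold with $\nu=p$. Also $\phi\in C^{k-1,1}_{\rm loc}$ with $k=\lfloor p\rfloor>p/2$. The last two terms of \eqref{eq:key} are therefore $o(\omega^{-p})$.

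Since $\phi$ is odd, homogeneous and not a polynomial, its Fourier transform away from the origin is a nonzero multiple of $|\xi|^{-p-1}\operatorname{sgn}\xi$. Hence $(\Theta*\phi)(t_1)\ne0$ for some $t_1$. Take $t_0=t_1/\omega$, which tends to $0\in I_M$. By homogeneity and \eqref{eq:LP},
\[
(\Phi_{2\omega}-\Phi_\omega)(t_0)=\omega^{-p}(\Theta*\phi)(t_1)+O(e^{-N}).
\]
Thus, for all large dyadic $\omega$ and either choice of $D$ in Proposition~\ref{prop:key},
\begin{equation}\label{eq:Dlow}
D\ge c\,\omega^{-p}.
\end{equation}

Given a large $R$, take the smallest dyadic $\omega$ with $e^n\ge R$. Then $\omega\asymp(\log R)^{\gamma_*}$, and \eqref{eq:D} gives the lower bound on $\sigma_R$. Small $R$ follow by monotonicity. The bound on $e^{\rm sep}$ follows from Lemma~\ref{lem:norm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
For $\omega=2^j$, let $\mu_1^j$ and $\mu_2^j$ be the laws of $a_y$ and $f_{s,y'}$, with $y$, $y'$ and $s\in[2-M,M-2]$ independent and uniform. Set $\mu_i=\sum_{j\ge1}2^{-j}\mu_i^j$. These measures do not depend on $\phi$.

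Let $\mathcal E$ be the root mean square error of $\widetilde\G$. Choose $\omega\asymp(\log R)^{\gamma_*}$ and $t_0$ as in the preceding proof. Under $\mu_1^j\otimes\mu_2^j$ the root mean square error is at most $\omega\mathcal E$.

In \eqref{eq:read}, replace $u$ by the mollification of $\widetilde\G$ at a scale $\eta\le1$. This gives matrices $F_s$ of rank at most $R+1$. Since $u$ and $\Delta u$ are uniformly Lipschitz, \eqref{eq:Dlow} yields
\[
c\,\omega^{-p}\le C\omega^{1/2}\big(\eta+\eta^{-d-2}\omega\mathcal E\big).
\]
Let $\eta$ be a small multiple of $\omega^{-p-1/2}$. Then $\mathcal E\ge c\,\omega^{-(d+3)(p+1/2)-1}\ge c\,\omega^{-(d+3)(p+1)}$, as claimed.
\end{proof}

\section{Conclusion}

For the equation \eqref{eq:pde}, a separable model with $R$ terms resolves the reaction law up to frequency $(\log R)^{1+(n_1+n_2+2)/d}$. This relation determines when a power law holds and gives the slower rates otherwise. Logarithmic scaling thus occurs for classical equations, and there it is caused by the separation of the inputs. When the nonlinearity has only finite smoothness, letting the inputs interact inside the nonlinear layers reduces the size of the model exponentially.

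Several questions remain open. We have not determined the best algebraic exponent when a power law holds. The logarithmic exponent is exact in the norm $\|\Delta\cdot\|_\infty$, but in $W^{\ell,\infty}$ we know it only up to the factor $d+3$. Laws with kinks are outside Assumption~\ref{ass}; for them the term $\square\phi$ in \eqref{eq:res} can dominate $\tilde aB$, and the exponent may change. Finally, the distribution in Theorem~\ref{thm:gen} is constructed, and the sharp mean-square rate for Gaussian inputs is not settled here.

\begin{thebibliography}{99}
\small
\bibitem{amp} B.~Adcock, G.~Maier, and R.~Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.
\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.
\bibitem{bl} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.
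\bibitem{bs} M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.}, 2:295--317, 1967.
\bibitem{cd} A.~Cohen and R.~DeVore. Approximation of high-dimensional parametric PDEs. \emph{Acta Numer.}, 24:1--159, 2015.
\bibitem{daniely} A.~Daniely. Depth separation for neural networks. In \emph{Conference on Learning Theory}, 2017.
\bibitem{gt} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{hlxz} J.~He, L.~Li, J.~Xu, and C.~Zheng. ReLU deep neural networks and linear finite elements. \emph{J. Comput. Math.}, 38:502--527, 2020.
\bibitem{hkkr} H.~Helson, J.-P. Kahane, Y.~Katznelson, and W.~Rudin. The functions which operate on Fourier transforms. \emph{Acta Math.}, 102:135--157, 1959.
\bibitem{hsz} L.~Herrmann, C.~Schwab, and J.~Zech. Neural and spectral operator surrogates: unified construction and expression rate bounds. \emph{Adv. Comput. Math.}, 50, 2024.
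\bibitem{hwz} L.~D. Hoang, S.~Wang, and J.~Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295, 2026.
\bibitem{mionet} P.~Jin, S.~Meng, and L.~Lu. MIONet: Learning multiple-input operators via tensor product. \emph{SIAM J. Sci. Comput.}, 44:A3490--A3514, 2022.
\bibitem{klm} N.~Kovachki, S.~Lanthaler, and S.~Mishra. On universal approximation and error bounds for Fourier neural operators. \emph{J. Mach. Learn. Res.}, 22(290):1--76, 2021.
\bibitem{lmhm} S.~Lanthaler, R.~Molinaro, P.~Hadorn, and S.~Mishra. Nonlinear reconstruction for operator learning of PDEs with discontinuities. In \emph{International Conference on Learning Representations}, 2023.
\bibitem{ls} S.~Lanthaler and A.~M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.
\bibitem{leeshraibman} T.~Lee and A.~Shraibman. An approximation algorithm for approximation rank. In \emph{IEEE Conference on Computational Complexity}, 2009.
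\bibitem{lz} Y.~Li and G.~Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581, 2026.
\bibitem{liu} Y.~Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.
\bibitem{lu} L.~Lu, P.~Jin, G.~Pang, Z.~Zhang, and G.~E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.}, 3:218--229, 2021.
\bibitem{razborov} A.~A. Razborov. Quantum communication complexity of symmetric predicates. \emph{Izv. Math.}, 67:145--159, 2003.
\bibitem{rodino} L.~Rodino. \emph{Linear Partial Differential Operators in Gevrey Spaces}. World Scientific, 1993.
\bibitem{schaeffer} H.~Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384, 2026.
\bibitem{sherstov} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 40:1969--2000, 2011.
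\bibitem{triebel} H.~Triebel. \emph{Theory of Function Spaces}. Birkh\"auser, 1983.
\bibitem{varopoulos} N.~Th. Varopoulos. Tensor algebras and harmonic analysis. \emph{Acta Math.}, 119:51--112, 1967.
\bibitem{ws} A.~Weihs and H.~Schaeffer. Multiple neural operators achieve near-optimal rates for multi-task learning. arXiv:2605.22724, 2026.
\bibitem{mno} A.~Weihs, J.~Sun, Z.~Zhang, and H.~Schaeffer. A deep learning framework for multi-operator learning: Architectures and approximation theory. arXiv:2510.25379, 2025.
\bibitem{source} Y.~Yang, Z.~Zhang, W.~Zhu, W.~Liao, and H.~Liu. Generalization guarantees for multi-input neural operator learning in Sobolev spaces. arXiv:2606.17419, 2026.
\bibitem{zhang} Z.~Zhang. Numerical neural operator: Connection between numerical analysis and the operator learning and building discretized neural operators from finite element methods. arXiv:2610.11120, 2026.
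\end{thebibliography}

\appendix
\section{Proofs of Auxiliary Results}\label{app}

\subsection{Proof of Lemma \ref{lem:norm}}

We may assume $0<\eps\le1$. Fix $\zeta\in C_c^\infty(\Omega)$ with integral $1$. For $0<\eta\le1$ and a distribution $v$ on $\Omega$, let
\[
\mathcal M_\eta v(x)=\eta^{-d}\Big\langle v,\ \zeta\Big(\frac{(1-\eta)x-\cdot}\eta\Big)\Big\rangle,\qquad x\in\overline\Omega .
\]
The test function has compact support in $\Omega$, so $\|\mathcal M_\eta\Delta v\|_\infty\le C\eta^{-d-2}\|v\|_{L^1}$. For $u=\G(a,f)$ we also have $\|\mathcal M_\eta\Delta u-\Delta u\|_\infty\le C\eta$. Replacing each $\mathcal T_j$ by $-K_0\mathcal M_\eta\Delta\mathcal T_j$ gives $\sigma_R\le C(\eta+\eta^{-d-2}\eps)$. Take $\eta=\eps^{1/(d+3)}$. \qed

\subsection{Proof of Proposition \ref{prop:joint}}\label{app:joint}

Let $Q=M+\max_{[-L,L]}\phi'$. Comparison gives $1-QK_Q1\ge\cosh(\sqrt Qx_1)/\cosh\sqrt Q$. So $QK_Q$ has norm $\theta<1$ on $C(\overline\Omega)$. Let $\mathcal D_h$ and $\mathcal I_h$ denote sampling and piecewise linear interpolation on a uniform simplicial grid of width $h$. On nodal vectors with entries in $[-L,L]$, consider the map
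\[
v\longmapsto\mathcal D_hK_Q\mathcal I_h\big(\mathcal D_hf+Qv-(\mathcal D_ha)v-\phi(v)\big),
\]
followed by clipping to $[-L,L]$. It is a $\theta$-contraction in the maximum norm. It moves $\mathcal D_hu$ by $O(h)$, because $f+Qu-au-\phi(u)$ is Lipschitz.

Replace $(a,t)\mapsto at+\phi(t)$ by its piecewise linear interpolant. This is a ReLU network of bounded depth, with $O(h^{-2})$ parameters and error $O(h)$ \cite{hlxz}. One iteration then uses $O(h^{-2d}+h^{-d-2})$ parameters. After $O(\log(1/h))$ iterations we have the nodal values of $u$, and hence a vector $z$ of nodal values of $-\Delta u$, within $Ch$. The total size is $O(h^{-2d-2})$.

Now $\|u-K_0\mathcal I_hz\|_E\le Ch$. Since $E\subset C^{1,1/2}$, the function $\mathcal I_h\mathcal D_hK_0\mathcal I_hz$ approximates $u$ within $Ch^{1/2}$ in $W^{1,\infty}$. It is a joint ReLU operator with hat functions as trunks. Take $h\asymp\Nt^{-1/(2d+2)}$. \qed

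\subsection{Proof of Lemma \ref{lem:bern}}

Summing over dyadic frequencies gives the assumed bound for $\sup_I|F-F_\omega|$. Let $\chi$ be a cutoff supported in $I$. By \eqref{eq:jackson}, the function
\[
\chi F-\chi_\omega F_\omega=\chi(F-F_\omega)+(\chi-\chi_\omega)F_\omega
\]
satisfies the same bound on all of $\R$. The product $\chi_\omega F_\omega$ has spectrum in $[-2\omega,2\omega]$. By telescoping, $\chi F$ is a sum over dyadic $\omega$ of functions with spectrum in $[-4\omega,4\omega]$ that obey the assumed bound.

In the first case this is the approximation characterization of $B^\nu_{\infty,\infty}$ \cite{triebel}. In the second, Bernstein's inequality gives
\[
\|(\chi F)^{(j)}\|_\infty\le C\sum_\omega(4\omega)^je^{-c\omega^{1/\gamma}}\le C^{j+1}(j!)^\gamma .
\]
Since $\chi$ is arbitrary, the lemma follows. \qed

\end{document}
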